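# Can the Roundoffs in an Inner Product Be Independent?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Probabilistic error bounds for the inner product of two fixed real $n$-vectors often assume that the relative roundoffs are independent. We ask whether any arithmetic, with any randomized rounding rule, can produce such roundoffs.

In binary floating point arithmetic with unit roundoff $u\le 2^{-9}$, independent zero-mean roundoffs of magnitude at most $u^{2/3}/4$ force each summand to pass through at most three inexact operations. This holds for all $n$ and all summation orders, and three is attained. For faithful rounding the number is one.

For other number systems, we consider sequential accumulation of nonzero products, with independent roundoffs whose distributions in the additions are uniformly far from point masses. The computed inner product then takes no value with probability above $\exp(-n^{1/3-o(1)})$, and the exponent $1/3$ is optimal. Hence every number system needs $n^{1/3-o(1)}$ bits even to approximate such roundoffs in total variation. For fractions, roundoffs bounded by $\epsilon\le1/4$, and total variation distance $0.01$, order $\sqrt n\,\log(1/\epsilon)$ bits are necessary when $n$ is large. For integer vectors and $n\le\epsilon^{-2}$, this many extra bits suffice.

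**AMS subject classifications.** 65G50, 65F30, 60G50, 60B15

## 1. Introduction

Independence of roundoffs has been assumed in the analysis of: differential equations by Henrici [11]; matrix products and factorizations by Higham & Mary [12]; inner products by Ipsen & Zhou [15, Section 3]; summation by Hallman [8]; and variance-based bounds by Bhola & Duraisamy [2]. Doubts about it are nearly as old [14, 16]. In a passage quoted in [15], Henrici asks when local errors behave independently.

Ipsen & Zhou respond with a second analysis [15, Section 4], whose proof needs only that each roundoff has mean zero given its predecessors. This property, *mean independence*, underlies later bounds such as [9]. Connolly, Higham & Mary [4] showed that stochastic rounding guarantees it, although the resulting roundoffs need not be independent.

This leaves a question that, to our knowledge, has not been raised. Is there an arithmetic that does for independence what stochastic rounding does for mean independence? We study it for the inner product
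$$x^Ty=x_1y_1+\cdots+x_ny_n$$
of two fixed vectors $x,y\in\mathbb R^n$. The rounding rule may use unlimited randomness, remember the past, and know $x$ and $y$ in advance.

**Contributions.** Independence is possible only if almost all operations are exact, or if the word length grows like a power of $n$.

1. *Floating point numbers with $p\ge6$ bits.* If the roundoffs are independent, have mean zero, and are bounded by $u^{2/3}/4$, then each summand meets at most three inexact operations. Under faithful rounding it meets at most one (Theorem 3.3).

The remaining results concern Model 2.1: sequential accumulation, nonzero products, and independent roundoffs, where no addition roundoff takes a single value with probability above $1-\beta$.

2. *Approximate independence.* For the same $p$ and the same bound on the roundoffs, the total variation distance between the model and any floating point arithmetic tends to one exponentially fast in $n$ (Theorem 3.5).
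3. *Arbitrary number systems.* The distance still tends to one for any set of $2^w$ real machine numbers with $w=o(n^{1/3}/\ln^2 n)$ (Corollary 4.4).
4. *Fractions.* For roundoffs bounded by $\epsilon\le 1/4$ and large $n$, distance $0.01$ requires order $\sqrt n\log(1/\epsilon)$ bits. For integer vectors and $n\le\epsilon^{-2}$, a fixed point format with this many extra bits achieves it for suitable zero-mean roundoffs (Theorems 5.1 and 5.2).

The closest earlier work is [4], which concerns one particular rounding rule, and the theory of nonsubtractive dither [17], where the error of a quantizer cannot be made independent of an arbitrary input. Neither settles our question, because here each input to a rounding comes from earlier roundings and has few possible values. In fixed point summation, for instance, stochastic rounding does produce independent *absolute* errors.

Item 3 rests on an anti-concentration bound for a random walk on the affine group. The rate $\exp(-cn^{1/3})$ is classical for a fixed symmetric walk on a group of exponential growth [10], and we borrow the averaging argument of Coulhon & Saloff-Coste [5]. Our steps, however, vary with time and with $n$. We obtain the necessary uniformity from theorems of Breuillard & Varjú [3] and Dobrowolski [6]. For time-varying walks, Nguyen's inverse theorem [18] reaches polynomially small probabilities, while the bounds of Becker & Breuillard [1] rely on spectral gaps, which the affine group lacks.

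**Overview.** After fixing the model (Section 2), we treat floating point arithmetic (Section 3), arbitrary number systems (Section 4), and fractions (Section 5). Exact examples show which bounds are tight (Section 6). We end with the limitations of the results (Section 7).

## 2. Roundoff error model

We describe the computation (Section 2.1), and then a class of independent roundoffs that can be reduced to coin tosses (Section 2.2).

### 2.1. Operations, paths, and roundoffs

The vectors $x,y$ and the summation order are fixed. The computation is a binary tree with $n$ multiplications as leaves and $n-1$ additions. The *argument* $t_v$ of an operation $v$ is the exact product or sum of its computed operands. Its *result* is
$$t_v(1+\delta_v),\qquad |\delta_v|\le\epsilon<1,$$
where the roundoff $\delta_v$ is a random variable. The operation is *inexact* if result and argument differ. The *path* of $x_ky_k$ consists of its multiplication and all additions above it in the tree.

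For sequential accumulation we use the notation of [15],
$$\hat z_1=a_1,\qquad \hat z_k=(\hat z_{k-1}+a_k)(1+\delta_k),\quad 2\le k\le n,\qquad\text{where } a_k\equiv x_ky_k(1+\theta_k).\tag{2.1}$$
Here the path of $x_1y_1$ contains every addition.

### 2.2. Nondegenerate independent roundoffs

Constants are trivially independent. To exclude them, we assume either a zero mean, or the following.

**Model 2.1.** The inner product is computed by (2.1), with $n\ge2$ and all $x_ky_k\ne0$. The roundoffs $\theta_1,\dots,\theta_n,\delta_2,\dots,\delta_n$ are independent and bounded in magnitude by $\epsilon<1$. For some $0<\beta\le1/2$,
$$\Pr[\delta_k=t]\le1-\beta,\qquad t\in\mathbb R,\quad 2\le k\le n.$$

The distributions may depend on $k$, $n$, $x$ and $y$, and need not have mean zero.

Suppose an arithmetic always returns results in a set $\mathcal M$, while under Model 2.1 this happens with probability at most $\rho$. Then the two distributions of the vector of roundoffs are at total variation distance at least $1-\rho$. Our probabilistic bounds are therefore bounds on $\rho$.

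**Lemma 2.2.** *The roundoffs in Model 2.1 can be generated as follows. Draw the $\theta_k$ and, independently of these and of each other, pairs $d_k^-\le d_k^+$ in $[1-\epsilon,1+\epsilon]$. Then let independent fair bits select $1+\delta_k$ from $d_k^-,d_k^+$. The pairs satisfy $\Pr[d_k^-<d_k^+]\ge2\beta$.*

*Proof.* Let $Q_k$ be the quantile function of $1+\delta_k$, let $V_k$ be uniform on $(0,1/2)$, and set $d_k^-=Q_k(V_k)$ and $d_k^+=Q_k(V_k+1/2)$. A fair choice between these has the distribution of $1+\delta_k$.

If they coincide, then $[V_k,V_k+1/2]$ lies in the interval on which $Q_k=Q_k(1/2)$. That interval has length at most $1-\beta$. This confines $V_k$ to an interval of length at most $1/2-\beta$, an event of probability at most $1-2\beta$. $\square$

We call addition $k$ a *coin* if $d_k^-<d_k^+$.

## 3. Independent roundoffs in floating point arithmetic

We bound the number of inexact operations under exact independence (Section 3.1), and then rule out approximate independence (Section 3.2).

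The floating point numbers and the unit roundoff are
$$\mathbb F\equiv\{j\,2^e:\ j,e\in\mathbb Z,\ |j|<2^p\},\qquad u\equiv2^{-p}.$$
Rounding is *faithful* if it leaves arguments in $\mathbb F$ unchanged, and maps every other argument to one of its two neighbors in $\mathbb F$.

A nonzero $f\in\mathbb F$ is an integer multiple of a power of two that exceeds $u|f|$. Hence every nonzero integer combination $s$ of nonzero numbers $f_i\in\mathbb F$ satisfies
$$|s|>u\,\min_i|f_i|.\tag{3.1}$$

### 3.1. A motivating deterministic bound

An independent roundoff must work for every possible argument. This forces the possible arguments apart.

**Lemma 3.1.** *Let $d\ne d'$ lie in $[1-\epsilon,1+\epsilon]$, and let $t\ne t'$ be real. If $td,\,td',\,t'd,\,t'd'\in\mathbb F$, then*
$$\max\{|t|,|t'|\}\le K\,|t-t'|,\qquad K\equiv1+\frac{2\epsilon}{(1-\epsilon)u}.$$

*Proof.* This is clear if $t$ or $t'$ is zero. Otherwise apply (3.1) to
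$$td-td'-t'd+t'd'=(t-t')(d-d')\neq0$$
to get $2\epsilon\,|t-t'|>u(1-\epsilon)\min\{|t|,|t'|\}$. The maximum exceeds the minimum by at most $|t-t'|$. $\square$

On the other hand, each rounding creates possible results that are close together. The two effects cannot be reconciled four times in a row. For sets $T$ and $D$, write $TD\equiv\{td:t\in T,\,d\in D\}$.

**Lemma 3.2.** *Let $p\ge6$ and $\epsilon\le u^{2/3}/4$. Let $D_1,\dots,D_4$ be two-element subsets of $[1-\epsilon,1+\epsilon]$. For real $t_1\ne0$ and $c_2,c_3,c_4$, define*
$$T_1\equiv\{t_1\},\qquad T_{i+1}\equiv T_iD_i+c_{i+1}.\tag{3.2}$$
*Then $T_3D_3\cup T_4D_4\not\subset\mathbb F$.*

*Proof.* We may take $\epsilon=u^{2/3}/4$. Then $u\le\epsilon\le1/64$ and $K<3.04\,\epsilon/u$, so
$$4\epsilon K^2<37\,\epsilon^3/u^2=37/64<1-\epsilon.\tag{3.3}$$

The set $T_2$ has two elements $s,s'$, say with $|s|\le|s'|$. If $D_2=\{b,b'\}$ with $b<b'$, then $sb$, $s'b$ and $s'b'$ are distinct. Thus $T_3$ has at least three elements, and contains two distinct nonzero numbers $t,t'$.

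Suppose that $T_3D_3\cup T_4D_4\subset\mathbb F$, and let $D_3=\{d,d'\}$. The numbers $td+c_4$ and $td'+c_4$ are distinct elements of $T_4$, and likewise with $t'$ in place of $t$. Lemma 3.1, applied with $D_4$, gives
$$|td+c_4|\le2\epsilon K|t|,\qquad |t'd+c_4|\le2\epsilon K|t'|.$$
The triangle inequality, followed by Lemma 3.1 with $D_3$, gives
$$(1-\epsilon)\,|t-t'|\le4\epsilon K\max\{|t|,|t'|\}\le4\epsilon K^2\,|t-t'|.$$
This contradicts (3.3). $\square$

**Theorem 3.3.** *Let the inner product of fixed vectors be computed in any fixed order, with all results in $\mathbb F$. Let the roundoffs be independent, with $\mathbb E[\delta_v]=0$ and $|\delta_v|\le\epsilon$.*

*Then, with probability one, the number $m$ of inexact operations on each path satisfies:*

1. *$m\le3$, if $p\ge6$ and $\epsilon\le u^{2/3}/4$.*
2. *$m\le1$, if the rounding is faithful.*
3. *$m<p\big/\log_2\frac{1-\epsilon}{2\epsilon}$, if $\epsilon<1/3$ and all $x_ky_k>0$.*

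*Proof.* The argument $t_v$ takes countably many values. It is a function of the roundoffs below $v$, hence independent of $\delta_v$. If $t_v=0$ almost surely, replace $\delta_v$ by zero, which changes no result. Otherwise some value $t\ne0$ has positive probability, and independence implies $t(1+\delta_v)\in\mathbb F$ almost surely. Thus all roundoffs are discrete, and every combination of their possible values has positive probability.

Fix a path, and fix possible values for all roundoffs off the path. Each addition on the path now adds a constant from $\mathbb F$. Call an operation on the path *active* if its roundoff is not constant and its argument is not identically zero. A constant roundoff with mean zero vanishes, so all other operations are exact. It suffices to bound the number of active operations, which we again call $m$.

For the $i$th active operation choose a set $D_i=\{d_i,d_i'\}$ of two possible values of $1+\delta_v$. The first active operation has a constant argument $t_1\neq 0$. With suitable sums $c_i$ of the constant operands, the sets $T_i$ in (3.2) consist of possible arguments of the $i$th active operation. Independence implies
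$$T_iD_i\subset\mathbb F,\qquad1\le i\le m.$$

1. Lemma 3.2 shows that $m\le3$.

2. Suppose $m\ge2$. The set $T_1D_1$ consists of two adjacent floating point numbers, whose distance $h$ is a power of two. Hence $T_2=\{t,t+h\}$, where $t$ is a dyadic rational.

   A nonzero element of $T_2$ has two possible results, so it is not in $\mathbb F$. Since $\pm h\in\mathbb F$, neither element of $T_2$ is zero. Therefore both $tD_2$ and $(t+h)D_2$ are pairs of adjacent floating point numbers.

   The ratio of the magnitudes in such a pair is $1+1/j$, where $j\in[2^{p-1},2^p)$ is the integer significand of the smaller one. The two pairs have the same ratio, hence the same $j$. It follows that $t+h=\pm2^et$ for an integer $e$, that is, $h=t\,(\pm2^e-1)$.

   A product of two dyadic rationals is a power of two only if both factors are, up to sign. So $t\in\mathbb F$, a contradiction.

3. Let $m\geq 1$. Here $t_1$ and all $c_i$ are positive, so every element of $T_mD_m$ is at least $t_1(1-\epsilon)^m$. The result of the $m$th active operation is a polynomial of degree one in each of the $m$ factors, and the product of all factors has coefficient $t_1$. Its alternating sum over $D_1\times\cdots\times D_m$ therefore equals $\pm t_1\prod_i(d_i-d_i')\ne0$. Now (3.1) gives $(2\epsilon)^m>u\,(1-\epsilon)^m$. Take logarithms. $\square$

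**Corollary 3.4.** *Under the assumptions of Theorem 3.3(1), with probability one,*
$$|\mathrm{fl}(x^Ty)-x^Ty|\le\big((1+\epsilon)^3-1\big)\,|x|^T|y|.$$

*Proof.* The computed inner product is the sum of the $x_ky_k$, each multiplied by the factors $1+\delta_v$ of the inexact operations on its path. $\square$

**Remark (Comparison).** The bound in [15, Section 3] assumes independent zero-mean roundoffs with $\epsilon=u$. If an actual floating point computation with $p\ge6$ satisfies this assumption, then at most three of its $n-1$ additions are inexact. Its error is then bounded independently of $n$, with no failure probability.

### 3.2. Probabilistic bound

The obstruction in Lemma 3.2 recurs every few additions, so it survives when independence is only approximate.

**Theorem 3.5.** *Assume Model 2.1, with $p\ge6$ and $\epsilon\le u^{2/3}/4$. Then*
$$\Pr[\hat z_2,\dots,\hat z_n\in\mathbb F]\le(1-2\beta^5)^{\lfloor(n-1)/5\rfloor}.$$

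*Proof.* Use Lemma 2.2, and condition on the $\theta_k$, so that the $a_k\ne0$ are constants. Form $\lfloor(n-1)/5\rfloor$ disjoint groups of five consecutive additions. Consider one group, conditioned on everything before it. With probability at least $(2\beta)^5$, all five additions are coins.

If the first argument in the group is nonzero, apply Lemma 3.2 to the first four additions. If it is zero, then the second argument equals some $a_k\ne0$, and the lemma applies to the last four. In both cases one of 16 equally likely outcomes produces a result outside $\mathbb F$.

Thus the group stays in $\mathbb F$ with conditional probability at most $1-(2\beta)^5/16=1-2\beta^5$. Multiply over the groups. $\square$

For $\beta=1/2$ and $n\ge3000$, every floating point arithmetic is therefore at total variation distance more than $1-10^{-16}$ from the model.

## 4. Independent roundoffs in general number systems

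One might blame Section 3 on the equal spacing of significands, and try a logarithmic or tailor-made number system instead. After two auxiliary bounds (Section 4.1), we show that no small set of real numbers will do (Section 4.2).

### 4.1. Two deterministic bounds

Define
$$B_L(\lambda)\equiv\Big\{\sum_{j=0}^{L-1}b_j\lambda^j:\ b_j\in\{0,1\}\Big\}.$$
For an algebraic number $\lambda$, let $M(\lambda)$ be the Mahler measure of its minimal polynomial over $\mathbb Z$. We use two published results, in which $c_1,c_2>0$ are absolute constants.

- Breuillard & Varjú [3, Theorem 5 and (1.5)]: Every algebraic $\lambda$ satisfies
$$\lim_{L\to\infty}\tfrac1L\log_2|B_L(\lambda)|\ge c_1\min\{1,\log_2M(\lambda)\}.$$
- Dobrowolski [6], in weakened form: If $\lambda\ne0$ is algebraic of degree $D$ and not a root of unity, then $\ln M(\lambda)\ge c_2/\ln^3(3D)$.

**Lemma 4.1.** *There is an absolute constant $c_0>0$ such that, for all real $\lambda>0$ with $\lambda\ne1$ and all $L\ge1$,*
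$$|B_L(\lambda)|\ge G_L\equiv\exp\big(c_0L/\ln^3(3L)\big).$$

*Proof.* If $\lambda$ is transcendental or has degree at least $L$, then $|B_L(\lambda)|=2^L$. Otherwise note that $B_{L+L'}=B_L+\lambda^LB_{L'}$, so $\log_2|B_L|$ is subadditive in $L$. Hence $\frac1L\log_2|B_L|$ is at least its limit, and the two results above apply with $D<L$. $\square$

Let $f$ be a finitely supported probability mass function on $\mathbb R$, with $\|f\|^2\equiv\sum_tf(t)^2$. A bijection $g$ of $\mathbb R$ acts by $(gf)(t)\equiv f(g^{-1}(t))$, and this action preserves the norm. The next lemma adapts the argument in [5].

**Lemma 4.2.** *Let $g,g'$ be increasing affine maps, with slopes different from one and with different fixed points. If $\|f\|^2\ge2/G_L$, then*
$$\max\{\|gf-f\|,\|g'f-f\|\}\ge\frac{\|f\|}{6L}.$$

*Proof.* Let $\lambda$ be the slope of $g$. The maps have different unique fixed points, so they do not commute. Their commutator $\tau=gg'g^{-1}g'^{-1}$ is thus a translation by some $s\ne0$. For $b=\sum_jb_j\lambda^j\in B_L(\lambda)$, the translation by $sb$ equals
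$$\tau_b=\tau^{b_0}\,g\,\tau^{b_1}\,g\cdots g\,\tau^{b_{L-1}}\,g^{-(L-1)}.$$
This is a product of at most $6L$ factors $g^{\pm1},g'^{\pm1}$. By the triangle inequality,
$$\|\tau_bf-f\|\le6L\,\max\{\|gf-f\|,\|g'f-f\|\}.$$

On the other hand,
$$\sum_{b\in B_L(\lambda)}\langle f,\tau_bf\rangle=\sum_tf(t)\sum_{b\in B_L(\lambda)}f(t-sb)\le1.$$
By Lemma 4.1, some $b$ has $\langle f,\tau_bf\rangle\le1/G_L\le\|f\|^2/2$. For this $b$ we have $\|\tau_bf-f\|\ge\|f\|$. $\square$

### 4.2. Probabilistic bound

The following bound is of Littlewood–Offord type [7]. It is uniform in the vectors and in the distributions of the roundoffs.

**Theorem 4.3.** *Assume Model 2.1. There are constants $C,c>0$, depending only on $\beta$, such that*
$$\Pr[\hat z_n=t]\le C\exp\big(-c\,n^{1/3}/\ln^2n\big),\qquad t\in\mathbb R.$$

*Proof.* We may assume $n\ge3$. Condition on the $\theta_k$ and on the pairs in Lemma 2.2, and let $f_k$ be the conditional mass function of $\hat z_k$. Then
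$$f_k=\tfrac12(\phi_kf_{k-1}+\psi_kf_{k-1}),\qquad\phi_k(z)\equiv(z+a_k)\,d_k^-,\quad\psi_k(z)\equiv(z+a_k)\,d_k^+.$$
In particular $\|f_k\|\le\|f_{k-1}\|$.

Suppose that additions $k$ and $k+1$ are both coins, and that $f\equiv f_{k-1}$ satisfies $\|f\|^2\ge2/G_L$. Set
$$g\equiv\phi_k^{-1}\psi_k,\qquad g'\equiv\phi_k^{-1}\phi_{k+1}^{-1}\psi_{k+1}\phi_k.$$
Both slopes exceed one. The fixed points are $\phi_k^{-1}(0)$ and $\phi_k^{-1}(-a_{k+1})$, and they differ because $a_{k+1}\ne0$. Moreover,
$$f'\equiv\tfrac12(f+gf)=\phi_k^{-1}f_k,\qquad\tfrac12(f'+g'f')=\phi_k^{-1}\phi_{k+1}^{-1}f_{k+1}.$$
With $\alpha\equiv\|gf-f\|$ and $\alpha'\equiv\|g'f'-f'\|$, the parallelogram law gives
$$\|f_{k+1}\|^2=\|f\|^2-\tfrac14(\alpha^2+\alpha'^2)\le\|f\|^2-\tfrac18(\alpha+\alpha')^2.$$
Since $\|g'f-f\|\le\alpha'+2\|f'-f\|=\alpha'+\alpha$, Lemma 4.2 implies $\alpha+\alpha'\ge\|f\|/(6L)$. Hence
$$\|f_{k+1}\|^2\le\Big(1-\frac1{288L^2}\Big)\|f_{k-1}\|^2.$$

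Let $r$ be the number of pairs among $(2,3),(4,5),\dots$ that consist of two coins. Either the squared norm drops below $2/G_L$ and stays there, or the last inequality applies $r$ times. So for every $L\ge1$,
$$\max_tf_n(t)^2\le\|f_n\|^2\le\max\Big\{\frac2{G_L},\ \exp\Big(-\frac r{288L^2}\Big)\Big\}.$$

There are at least $n/4$ pairs, and each consists of two coins with probability at least $4\beta^2$, independently of the others. By Chernoff's bound, $r\ge\beta^2n/2$ except with probability at most $\exp(-\beta^2n/8)$. Choose $L=\lceil n^{1/3}\ln n\rceil$ and remove the conditioning. $\square$

**Corollary 4.4.** *Assume Model 2.1, and let $\mathcal M$ be any set of at most $2^w$ real numbers, possibly depending on $x$ and $y$. Then*
$$\Pr[\hat z_n\in\mathcal M]\le C\,2^w\exp\big(-c\,n^{1/3}/\ln^2n\big).$$

*Proof.* Sum Theorem 4.3 over $t\in\mathcal M$. $\square$

**Remark (Comparison).** Corollary 4.4 decays more slowly than Theorem 3.5. In return, it allows any $\epsilon<1$ and any encoding of machine numbers, and only the final result has to be a machine number.

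## 5. Word length for fractions

For numbers stored as fractions, we determine the order of the word length with a lower bound (Section 5.1) and a construction (Section 5.2). Define
$$\mathbb Q_w\equiv\{a/b:\ a,b\in\mathbb Z,\ |a|\le2^w,\ 1\le b\le2^w\}.$$

### 5.1. Lower bound

**Theorem 5.1.** *Assume Model 2.1, with $\epsilon<1/3$ and $n\ge n_0$, where $n_0$ depends only on $\beta$. If $\Pr[\hat z_n\in\mathbb Q_w]\ge0.99$, then*
$$w\ge\frac{\sqrt{\beta n}}{16}\,\log_2\frac{1-\epsilon}{2\epsilon}-\frac14.$$

*Proof.* We isolate a product of roundoff factors, and show that it is a long fraction.

*Conditioning.* Use Lemma 2.2. Let $E$ be the event that two consecutive additions with $k\le n/2$ are coins, and that at least $\beta n/2$ additions with $k>n/2$ are coins. For $n\ge n_0$ we have $\Pr[E]\ge1/2$, so $\Pr[\hat z_n\notin\mathbb Q_w\mid E]\le0.02$.

Given the $\theta_k$ and pairs satisfying $E$, let $j$ be the first coin whose argument is not identically zero. That argument is a nonzero constant. Also $j\le n/2$, because a zero argument is followed by a nonzero one.

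By averaging, we can fix the $\theta_k$, the pairs, and all bits with $k\le n/2$ other than bit $j$, so that $E$ holds and $\hat z_n\notin\mathbb Q_w$ has conditional probability at most $0.02$. Then $\hat z_n=Z(b,\omega)$, where $b=\pm1$ is the outcome of coin $j$, and $\omega\in\{\pm1\}^I$ lists the outcomes of the set $I$ of coins with $k>n/2$.

*Isolating a product.* By (2.1), the difference $\Delta(\omega)\equiv Z(1,\omega)-Z(-1,\omega)$ is a nonzero constant times $\prod_{k\in I}(1+\delta_k)$. Therefore
$$\Lambda(\omega)\equiv\frac{\Delta(\omega)}{\Delta(-\omega)}=\prod_{k\in I}\lambda_k^{\omega_k},\qquad\lambda_k\equiv d_k^+/d_k^-.$$
The number $\Delta(\omega)$ is rational for more than half of all $\omega$. For each $k$, two such $\omega$ differ only in coordinate $k$, so $\lambda_k$ is rational.

For a positive fraction $r/s$ in lowest terms, define $\ell(r/s)\equiv\log_2(rs)$. With probability at least $0.92$, all four numbers $Z(\pm1,\pm\omega)$ lie in $\mathbb Q_w$. The numerator and denominator of $\Lambda(\omega)$ are then at most $2^{4w+1}$. Thus $X\equiv\ell(\Lambda(\omega))$ satisfies
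$$\Pr[X\le8w+2]\ge0.92.\tag{5.1}$$

*Length of the product.* If $\lambda_k=r/s$, then $1/s\le\lambda_k-1\le2\epsilon/(1-\epsilon)$. Hence
$$\ell(\lambda_k)\ge2\Gamma,\qquad\Gamma\equiv\log_2\frac{1-\epsilon}{2\epsilon}.$$
For a prime $q$, let $v_{qk}$ be $\log_2q$ times the exponent of $q$ in $\lambda_k$. Then
$$X=\sum_q\Big|\sum_{k\in I}\omega_kv_{qk}\Big|,\qquad\ell(\lambda_k)=\sum_q|v_{qk}|.$$

Set $S\equiv\sum_q(\sum_kv_{qk}^2)^{1/2}$. Khintchine's inequality with Szarek's constant [19] states that $\mathbb E|\sum_k\omega_kv_k|\ge(\frac12\sum_kv_k^2)^{1/2}$, so $\mathbb E[X]\ge S/\sqrt2$. Two applications of Minkowski's inequality give
$$\mathbb E[X^2]\le S^2,\qquad S\ge\Big(\sum_{k\in I}\ell(\lambda_k)^2\Big)^{1/2}\ge\Gamma\sqrt{2\beta n}.$$
By the Paley–Zygmund inequality,
$$\Pr\big[X\ge\tfrac12\mathbb E[X]\big]\ge\frac{\mathbb E[X]^2}{4\,\mathbb E[X^2]}\ge\frac18>0.08.$$
This event intersects the one in (5.1). Therefore $8w+2\ge\frac12\mathbb E[X]\ge\frac12\Gamma\sqrt{\beta n}$. $\square$

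### 5.2. Upper bound

If the two possible roundoff factors are reciprocals of each other, then most of them cancel.

**Theorem 5.2.** *Let $N\ge2$ be an integer, $n\le N^2$, and $x,y\in\mathbb Z^n$ with all $x_ky_k\ne0$. Let the factors $1+\theta_k$ and $1+\delta_k$ in (2.1) be independent, and equal to*
$$\lambda\equiv\frac{N+1}N\ \text{ with probability }\frac N{2N+1},\qquad\frac1\lambda\ \text{ with probability }\frac{N+1}{2N+1}.$$
*These roundoffs have mean zero, and satisfy Model 2.1 with $\epsilon=1/N$ and $\beta=2/5$.*

*For $0<\eta<1$ let $R\equiv\lfloor5\sqrt{n\ln(2/\eta)}\rfloor$. Then, with probability at least $1-\eta$, all $a_k$ and $\hat z_k$ lie in the fixed point format*
$$\mathcal M\equiv\Big\{\frac j{N^R(N+1)^R}:\ j\in\mathbb Z,\ |j|\le(N+1)^{2R}\,|x|^T|y|\Big\}.$$
*This format is contained in $\mathbb Q_w$ for $w=10\sqrt{n\ln(2/\eta)}\,\log_2(N+1)+\log_2(|x|^T|y|)$.*

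*Proof.* Each factor has mean $\frac{N+1}{2N+1}+\frac N{2N+1}=1$, and neither value has probability above $3/5$.

Write $1+\delta_k=\lambda^{\sigma_k}$ with $\sigma_k=\pm1$, and set $S_0=S_1=0$ and $S_k=\sigma_2+\cdots+\sigma_k$. Then $\mathbb E[\sigma_k]=-1/(2N+1)$. Hoeffding's maximal inequality [13] gives
$$\Pr\Big[\max_k|S_k-\mathbb E[S_k]|\ge s\Big]\le2\exp\big(-s^2/(2n)\big).$$

Each $\hat z_k$ is a sum of terms $x_iy_i\lambda^e$ with integer exponents $e=\pm1+S_k-S_{i-1}$. With probability at least $1-\eta$, all these exponents satisfy
$$|e|\le1+\frac n{2N+1}+2\sqrt{2n\ln(2/\eta)}\le5\sqrt{n\ln(2/\eta)},$$
where we used $n/(2N+1)\le\sqrt n/2$. For $|e|\le R$, the number
$$N^R(N+1)^R\lambda^e=N^{R-e}(N+1)^{R+e}$$
is an integer not exceeding $(N+1)^{2R}$. Hence all $\hat z_k$ lie in $\mathcal M$, as do all $a_k=x_ky_k\lambda^{\pm1}$. $\square$

**Remark (Comparison).** An arithmetic on $\mathcal M$ can apply the sampled factor whenever the result lies in $\mathcal M$, and round to nearest otherwise. Its roundoffs are within total variation distance $\eta$ of the independent ones.

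For $\eta=0.01$, $N\ge4$, $n_0\le n\le N^2$ and $|x|^T|y|\le N^{\sqrt n}$, Theorems 5.1 and 5.2 match up to a constant factor. The word length has order $\sqrt n\,\log(1/\epsilon)$. By contrast, stochastic rounding achieves mean independence with about $\log_2(1/\epsilon)$ significand bits, for every $n$.

## 6. Examples

The examples are exact, and take the place of numerical experiments. They concern the floating point bounds (Section 6.1), the general bound (Section 6.2), and the assumption of fixed vectors (Section 6.3).

### 6.1. Examples for the floating point bounds

*Three inexact operations.* Let $p\ge9$, so that $2u\le u^{2/3}/4$, and
$$x=\big(\tfrac32,\ -\tfrac32-2u,\ -2u\big)^T,\qquad y=(1+2u,\ 1,\ 1)^T.$$
Round the first product to either neighbor with probability $1/2$. The other products are exact. Independently, let $\delta_2$ and $\delta_3$ equal $-u$ with probability $2/3$, and $2u$ with probability $1/3$.

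| Operation | Possible arguments | Possible results |
|---|---|---|
| First product | $\frac32+3u$ | $\frac32+2u,\ \frac32+4u$ |
| First addition | $0,\ 2u$ | $0,\ 2u(1-u),\ 2u(1+2u)$ |
| Second addition | $-2u,\ -2u^2,\ 4u^2$ | argument times $1-u$ or $1+2u$ |

All roundoffs have mean zero and magnitude at most $2u$, and all results lie in $\mathbb F$. With probability $1/2$ all three operations are inexact, so Theorem 3.3(1) is tight.

*Large roundoffs.* Let all $x_k=y_k=1$ and $\theta_k=0$, and let $\delta_k=\pm2^{-L}$ with independent fair signs, where $L\ge3$. For $k\ge2$, the partial sum $\hat z_k$ is a positive multiple of $2^{-(k-1)L}$ below $4^{k-1}$. Thus $\lfloor p/(L+2)\rfloor$ inexact additions fit into $\mathbb F$, while Theorem 3.3(3) allows fewer than $p/(L-2)$.

### 6.2. Example for the general bound

Let all $x_k=y_k=1$ and $\theta_k=0$, and take the $\delta_k$ from Theorem 5.2 with $N\ge n$. Then $\hat z_n=\sum_i\lambda^{S_n-S_{i-1}}$, and the exponents for $i=n,\dots,2$ form a walk with steps $\pm1$. Each sequence of steps has at least $e^{-1/2}$ times the probability that it has under fair signs.

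A fair walk $W_k$ from zero stays in $[-R,R]$ for $n$ steps with probability at least $\cos^n\vartheta$, where $\vartheta=\pi/(2R+2)$. This follows by stopping the martingale $\cos(\vartheta W_k)/\cos^k\vartheta$ when the walk leaves the interval.

If the exponents stay in $[-R,R]$, then $\hat z_n$ is determined by how often each one occurs, so it takes at most $(n+1)^{2R+1}$ values. With $R=\lceil n^{1/3}\rceil$, some value has probability at least $\exp(-C'n^{1/3}\ln n)$ for an absolute constant $C'$. The exponent $1/3$ in Theorem 4.3 is therefore optimal.

### 6.3. Example with random vectors

Let $x_1=1$ and all $y_k=1$. For $k\ge2$, let $x_k=\pm u/4$ independently, with probabilities $(1\pm u/4)/2$. Under rounding to nearest every partial sum equals one. The roundoffs $\delta_k=1/(1+x_k)-1$ are nonzero and independent, and have mean zero.

Theorem 3.3 thus needs fixed vectors. It does extend to random vectors, by conditioning, if the roundoffs are also independent of the vectors.

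## 7. Conclusions, and future work

For fixed vectors, the two probabilistic roundoff models in [15] have very different status. Mean independence can be guaranteed by a floating point rounding rule. Independence of small zero-mean roundoffs cannot be guaranteed by any such rule, unless each summand meets at most three inexact operations. In other number systems, nondegenerate independent roundoffs in a sequential inner product require a word length that grows like a power of $n$.

**Issues.** Our results concern relative roundoffs, and independence that holds exactly or in total variation. They do not show that correlations between roundoffs are large, or that predictions from the independent model are inaccurate. A version for distances that ignore tiny changes in the roundoffs would need different arguments.

For arbitrary number systems we have not determined the word length. At total variation distance $0.01$, Corollary 4.4 gives the lower bound $n^{1/3-o(1)}$, while the construction in Theorem 5.2 uses order $\sqrt n\log(1/\epsilon)$ bits. Section 6.2 shows that bounding the probability of single values cannot close this gap.
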